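# A Conditional Statistical–Computational Gap for Low-dimensional Confounder Adjustment in Survival Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gene effects on a censored failure time are routinely adjusted for a few clinical confounders. We study the accelerated failure time model with $p$ bounded gene measurements, boundedly many of them active, and a fixed number $d$ of confounders with additive effects of Hölder smoothness $\alpha>3/2$. The error is independent of the covariates. Its unknown density is bounded and has exponential tails, but need not be smooth. Censoring may depend on the covariates, subject to a bounded density and a follow-up condition. Under a restricted eigenvalue condition, we estimate the gene effects at the rate $\{\log(np)/n\}^{1/2}$ for every $d$, and in polynomial time for $d\le2$. Assuming the standard conjecture that noisy $d$-XOR is hard, we show that no polynomial-time method attains this rate uniformly when $d>4\alpha$ and $p$ is polynomial in $n$. When $d>4\alpha+2$, the best polynomial-time rate is then the nonparametric rate $n^{-\alpha/(2\alpha+1)}$, up to logarithms, even for a single gene. Slightly below that signal strength, every polynomial-time screening rule is, in the worst case, no better than a random guess.

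**Key words and phrases:** Accelerated failure time model; Additive model; Average-case reduction; Confounder adjustment; Minimax rate; Sure screening.

## 1 Introduction

Prognostic studies often record thousands of gene expressions together with a handful of clinical variables. The aim is to find the genes that affect survival once the clinical variables have been accounted for. The genes are usually regarded as the source of the computational difficulty, and the adjustment for a few smooth confounder effects as routine.

Xia et al. [2016] formulated this problem in the accelerated failure time (AFT) model, with linear gene effects and additive nonparametric confounder effects. They proposed adjusted screening followed by penalized least squares with Kaplan–Meier weights. Their error bound for the gene effects is the nonparametric rate, which is $n^{-2/5}$ for twice differentiable confounder effects. The weights require that censoring carry no information on the covariates beyond that in the failure time. Rank-based and Buckley–James methods avoid this requirement by assuming instead that the error is independent of the covariates. Xia et al. left their study open. We ask what any method can achieve in that setting.

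Without censoring, additive nuisance functions do not change the optimal rate for a sparse linear part, under suitable design conditions (Yu et al. [2019]). With censoring, Chen et al. [2005] obtained root-$n$ rank estimation by stratifying on a low-dimensional confounder, and Long et al. [2011] combined the Gehan loss with splines and a penalty. Most recently, Okuno et al. [2026] proved asymptotic normality of a debiased rank estimator of a single coefficient with a general nuisance function. They assume that differences of residuals have a Lipschitz density, and that several auxiliary functions, including the regression of the exposure on the confounders, can be estimated fast enough. Uncensored least squares needs no smoothness of the error law. To our knowledge, neither the optimal rate without such smoothness nor its computational cost was known under censoring.

Our contribution is to show that the two questions have different answers. We keep the sparsity and the number $d$ of confounders fixed, and assume smoothness $\alpha>3/2$ of the confounder effects. We impose boundedness, follow-up and eigenvalue conditions, but no smoothness on the error density, the censoring mechanism or the dependence of genes on confounders.

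1. The rate $\{\log(np)/n\}^{1/2}$ is attainable for every $d$. It is attainable in polynomial time for $d\le2$.
2. Under the noisy $d$-XOR conjecture, with $p$ polynomial in $n$, every polynomial-time estimator loses a power of $n$ in the worst case once $d>4\alpha$.
3. Under the same assumptions, for $d>4\alpha+2$, the optimal polynomial-time rate is $n^{-\alpha/(2\alpha+1)}$ up to logarithms. The same signal strength is the threshold for polynomial-time sure screening.

The mechanism is simple to describe. Suppose that the failure and censoring hazards oscillate rapidly, with a common phase determined by the sum of the confounder effects. An exhaustive search recovers the phase. Recovering it quickly, however, amounts to solving noisy linear equations modulo two. To an efficient algorithm the phase therefore looks like an unobserved frailty, and censoring looks dependent. Dependent censoring cannot be recognized from the data (Tsiatis [1975]), and it can be arranged to cancel a real gene effect.

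Average-case reductions are an established tool for high-dimensional problems (Berthet and Rigollet [2013], Brennan and Bresler [2020]), and periodic structure underlies the hard problem of Bruna et al. [2021]. Here the gap already occurs for one scalar coefficient and a fixed number of covariates.

Section 2 describes the estimators and Section 3 states the results. Section 4 constructs the hard data sets. Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2 Two-step estimation procedure

Let $T$ and $C$ be the logarithms of the failure and censoring times, and let $W=(X,U)\in[-1,1]^p\times[0,1]^d$. The model is
$$T=\eta_0(W)+\varepsilon,\qquad \eta_0(W)=X^T\beta_0+g_0(U),\qquad g_0(U)=\sum_{j=1}^d g_{0j}(U_j).\tag{1}$$
We observe $n$ independent copies of $(Y,\delta,W)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$.

The constants $s,d,L$ and $\alpha>3/2$ are fixed and known. Let $H^\alpha(L)$ contain the functions on $[0,1]$ whose derivatives of orders $0,\dots,k=\lceil\alpha\rceil-1$ are bounded by $L$, the last being $(\alpha-k)$-Hölder with constant $L$. Put
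$$\mathcal B=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_1\le1\},\qquad 
\mathcal G=\Big\{g=\sum_j g_j(u_j): g_j\in H^\alpha(L),\ \|g\|_\infty\le1\Big\}.$$
Split the sample into halves $I_1$ and $I_2$.

### 2.1 Preliminary rank estimation

For a candidate $\eta(W)=X^T\beta+g(U)$, write $e_i=Y_i-\eta(W_i)$. The convex Gehan loss (Fygenson and Ritov [1994]) of a pair of subjects is
$$\delta_i(e_k-e_i)_++\delta_k(e_i-e_k)_+.\tag{2}$$
Cut $[0,1]$ into $M_n=\lceil n^{1/(2\alpha+1)}\rceil$ equal bins. Let $\mathcal V$ be spanned by the functions $(u_j-a)^lI(u_j\in\text{bin})$, where $a$ is the left end of the bin, $j\le d$ and $0\le l<\alpha$.

Divide $I_1$ into disjoint pairs. Let $(\tilde\beta,\tilde g)$ minimize the sum of (2) over $\beta\in\mathcal B$ and over $g\in\mathcal V$ with coefficients in $[-L,L]$. This requires at most $p^s$ linear programs.

For $d\le2$ we also use a matched version, in the spirit of Chen et al. [2005]. Cut $[0,1]^d$ into $\lceil(n/\log n)^{1/d}\rceil^d$ equal cubes, and form as many disjoint pairs as possible within cubes, in index order. Let $\check\beta$ minimize the sum of (2) over $\beta\in\mathcal B$, with $g=0$.

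### 2.2 Hazard search and variable selection

If $\log p>M_n\log n$, set $\hat\beta=\tilde\beta$. Otherwise define
$$\rho=n^{-1/2},\qquad r_n=n^{-\alpha/(2\alpha+1)}\log n,\qquad \zeta=\frac{2\alpha-3}{12(2\alpha+1)},\qquad a_n=n^{-1/4+\zeta}.$$
Let $K$ be a symmetric $C^\infty$ density supported on $[-1,1]$, and let $K_\rho=K(\cdot/\rho)/\rho$. Choose smallest subsets that form

- an $n^{-1}$-net $\mathcal B_n$ of $\mathcal B$ in $\ell_1$;
- an $n^{-3/4}$-net $\mathcal G_n$ of $\mathcal G$ in the supremum norm;
- an $n^{-1/4}$-net $\mathcal H_n$ of $\{K_\rho*\nu:0\le\nu(t)\le L^2e^{-|t|}\}$ in $L_2(\mathbb R)$.

The estimator is computed as follows.

**Step 1.** For $(\beta,g,\mu)\in\mathcal B_n\times\mathcal G_n\times\mathcal H_n$, put $h(t)=\mu\{t-\eta(W)\}I(t\le9)$. Let $\Gamma_n$ be the average over $I_1$ of the smoothed least squares contrast
$$\Gamma(h)=\int_{-\infty}^Yh(t)^2dt-2\delta\,(K_\rho*h)(Y).\tag{3}$$
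Call the triple *admissible* if $\Gamma_n\le\min\Gamma_n+a_n^2$, $\|\beta-\tilde\beta\|\le r_n$, and the sample standard deviation of $(g-\tilde g)(U_i)$ over $I_2$ is at most $r_n$. For each $\beta$ occurring in an admissible triple, keep the first such triple.

**Step 2.** Delete from $I_2$ the subjects whose least squares leverage for $\mathcal V$ exceeds $M_n\log n/n$. Cut each confounder axis into $\lceil\sqrt n\rceil$ equal bins, and let $B_i\in\{0,1\}^{d\lceil\sqrt n\rceil}$ indicate the $d$ bins of $U_i$. For a set $J$ of subjects, put
$$\Sigma_J=n^{-10}\mathbf I+\sum_{i\in J}B_iB_i^T.$$
While the current set $J$ contains a subject with $B_i^T\Sigma_J^{-1}B_i>\kappa_n=n^{-1/2}\log^2n$, delete the first such subject. Call the final set $D$, and let $\mathbf X$ and $\mathbf B$ have rows $X_i^T$ and $B_i^T$, $i\in D$.

**Step 3.** For each kept triple, form the risk sets $J(t)=\{i\in D:e_i\ge t\}$. Let $Q(t)$ be the $D\times D$ matrix with entries $I(i=k)-B_i^T\Sigma_{J(t)}^{-1}B_k$ for $i,k\in J(t)$, and zero elsewhere. Let $N_i(t)=\delta_iI(e_i\le t)$ and
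$$S(\beta)=\frac1n\int\psi(t)\,\mathbf X^TQ(t)\,dN(t),\tag{4}$$
where $\psi=1$ on $(-\infty,-6]$, $\psi=0$ on $[6,\infty)$, and $\psi$ is linear in between. Let $\hat\beta$ minimize $\|S(\beta)\|_\infty$. If no triple is admissible, use $\tilde\beta$.

The projection within risk sets in (4) comes from the additive hazards model of McKeague and Sasieni [1994]. Step 2 is a form of the outlier removal of Dunagan and Vempala [2004]. Step 1 takes superpolynomial time.

## 3 Asymptotic results

Let $\mathcal P$ be the class of laws satisfying (1) and conditions (C1)–(C5) in the Appendix. In brief, $\beta_0\in\mathcal B$, $g_0\in\mathcal G$, and the error is independent of $(W,C)$ with density at most $Le^{-|t|}$. The genes satisfy a restricted eigenvalue condition given $U$. Up to a fixed time, censoring has a bounded conditional density and every subject has a chance, bounded below, of remaining at risk. Throughout, $\log p=o(n)$ and
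$$\epsilon_n=\{\log(np)/n\}^{1/2}.$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $p$ or the law in $\mathcal P$.

**Theorem 1.** *With probability tending to one, uniformly over $\mathcal P$, the polynomial-time estimators of Section 2.1 satisfy:*

a. $\|\tilde\beta-\beta_0\|\lesssim n^{-\alpha/(2\alpha+1)}(\log n)^{1/2}+\epsilon_n$ *for every $d$. The same bound holds for the standard deviation of $(\tilde g-g_0)(U)$.*

b. $\|\check\beta-\beta_0\|\lesssim\epsilon_n$ *if $d\le2$.*

**Theorem 2.** *For every $\alpha>3/2$ and every $d$, there is a constant $c_1$ such that*
$$\inf_{P\in\mathcal P}P\big(\|\hat\beta-\beta_0\|\le c_1\epsilon_n\big)\to1.$$
*On this event, $\{j:|\hat\beta_j|>c_1\epsilon_n\}$ is exactly the set of active genes if all nonzero coefficients exceed $2c_1\epsilon_n$ in absolute value.*

For $p\ge n$ and large $L$ this rate is optimal. This follows from Fano's inequality for $p$ one-gene models with normal errors, since censoring can only reduce the divergences.

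For the computational result, we allow algorithms to be randomized, to use advice depending on $n$, and to read polynomially many binary digits of each real number.

In the noisy $d$-XOR problem a secret $\sigma\in\{-1,1\}^N$ is drawn uniformly. Each observation consists of a uniform $d$-subset $E$ of $\{1,\dots,N\}$ and a label $y\in\{-1,1\}$. In the *planted* case $y$ has conditional mean $\vartheta\prod_{k\in E}\sigma_k$. In the *random* case $y$ is an independent uniform sign.

**Conjecture $(\mathrm X_d)$.** *There is $\vartheta\in(0,1)$ such that, whenever $n^c\le N\le n$ for some $c>2/d$, every polynomial-time test based on $O(n)$ observations has acceptance probabilities in the two cases that differ by $o(1)$.*

This is the usual sparse noisy parity assumption, which goes back to Feige [2002] and Alekhnovich [2003]. Its threshold is supported by statistical query and sum-of-squares lower bounds (Feldman et al. [2018], Kothari et al. [2017]). See Bangachev et al. [2024] for a recent account.

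**Theorem 3.** *Let $\alpha>3/2$ and $d>4\alpha$, and assume $(\mathrm X_d)$. Let $L$ exceed a constant depending on $\vartheta$, and let $s\ge1$ and $1\le p\le n^{O(1)}$. Fix $c>2/d$ with $1/(2\alpha+1)\le c<1/(2\alpha)$. There is a sequence*
$$b_n\asymp n^{-\alpha c}/\log^2n$$
*with the following properties.*

a. *Every polynomial-time estimator $\bar\beta$ satisfies*
$$\sup_{P\in\mathcal P}P\big(\|\bar\beta-\beta_0\|\ge b_n/2\big)\ge1/2-o(1).$$

b. *For every polynomial-time screening rule that keeps at most $k_n$ genes, there is a law in $\mathcal P$ with one active gene, of coefficient $b_n$, under which that gene is kept with probability at most $k_n/p+o(1)$.*

Since $\alpha c<1/2$, Theorem 2 identifies the gene in part b with probability tending to one. If $d>4\alpha+2$ we may take $c=1/(2\alpha+1)$, and then Theorems 1 and 3 match up to logarithms. For $\alpha=2$ and polynomial $p$, the optimal exponents $\gamma$ in the rate $n^{-\gamma}$ are as follows.

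| Confounders | All estimators | Polynomial time |
|---|---|---|
| $d\le2$ | $1/2$ | $1/2$ |
| $3\le d\le8$ | $1/2$ | between $2/5$ and $1/2$ |
| $d=9$ | $1/2$ | between $2/5$ and $4/9$, under $(\mathrm X_d)$ |
| $d\ge10$ | $1/2$ | $2/5$, under $(\mathrm X_d)$ |

## 4 Simulation of hard data sets

We now turn parity observations into survival data. Put
$$M=\lceil n^c\rceil,\qquad m=\lceil\log_2n\rceil,\qquad r=c_0M^{-\alpha}/m,\qquad b=b_n=r/m,\qquad\theta=\vartheta/2,$$
where $c_0\in(0,1)$ is small. Take $N=dM$ and split the variables into $d$ groups of size $M$. Keep the observations that have one variable in each group, which happens with probability at least $d!/d^d$. With probability tending to one, $O(n)$ observations thus yield $n$ records $(k_1,\dots,k_d,y)$ with independent uniform $k_j\in\{1,\dots,M\}$.

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Draw independent $m_{jk}\sim\mathrm{Binomial}(m,1/2)$ and set
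$$g(u)=r\sum_{j=1}^d\sum_{k=1}^Mm_{jk}\,\chi(Mu_j-k+1/2).$$
Since $rmM^\alpha=c_0$, we have $g\in\mathcal G$ for small $c_0$ and large $n$. Draw also a uniform index $j^*\in\{1,\dots,p\}$.

Let $f_*$ be the density of a sum of three independent variables: a standard normal, a standard logistic, and one equal to $-r,0,r$ with probabilities $1/4,1/2,1/4$. Let $\lambda_*$ be its hazard. Put
$$w(t)=(-1)^{\lfloor t/r\rfloor},\qquad k_0=-\lceil m/r\rceil,\qquad\pi=10b/\theta^2.$$
For $k\ge k_0$ define
$$G_k=(1-\pi)^{k-k_0+1},\qquad\lambda_k=\lambda_*(kr),\qquad q_k=(\lambda_*'/\lambda_*)(kr).$$
For $k<k_0$ put $G_k=1$ and $\lambda_k=q_k=0$. Each record produces one subject.

1. Draw $U_j$ uniformly from the middle half of $[(k_j-1)/M,k_j/M]$. Draw the genes as independent Bernoulli$(1/2)$ variables, and write $x=X_{j^*}$.
2. Draw signs $(y_1,y_2)$ with probabilities $\{1+\theta^2y_1y_2+y(y_1+y_2)/2\}/4$.
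3. Let $T^\circ=\sum_j(rm_{jk_j}+\xi_j)+\xi_0$, with independent $\xi_j\sim N(0,1/d)$ and standard logistic $\xi_0$. If $w(T^\circ)=y_1$, put $T'=T^\circ$. Otherwise put $T'=T^\circ\pm r$ with a uniform sign.
4. Independently given $(x,y_2)$, draw an integer $\tau$ with
$$P(\tau>k\mid x,y_2)=G_k\big[1+xb\{-\lambda_k+y_2(-1)^kq_k/\theta^2\}\big].\tag{5}$$
5. With independent $V,V'$ uniform on $(0,1)$, set
$$T=b\lfloor T'/b\rfloor-b(1-x)+bV/2,\qquad C=r\tau-bV'/2,$$
and report $(Y,\delta,X,U)$.

The Appendix shows that planted labels give, up to $o(1)$ in total variation, a sample in which gene $j^*$ has coefficient $b$. Random labels give, to the same accuracy, a sample in which no gene has any effect.

In these examples the conditional survival function of $C$ is within a factor $1+O(b)$ of one that does not depend on the covariates. Without censoring, a comparison of group means would find the active gene.

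## 5 Concluding Remarks

Theorem 3 is a minimax statement and depends on $(\mathrm X_d)$. Its error densities oscillate on a scale that shrinks with $n$, so it does not contradict results for smooth error laws. Its censoring depends slightly on the covariates, so it does not apply under the exact censoring assumption of Xia et al. [2016].

Two questions remain open. We have not determined the polynomial-time exponent for $2<d<4\alpha+2$. Also, the confounders in Section 4 are independent with bounded densities, but their supports have gaps. Theorems 1 and 2 allow any confounder distribution, whereas we have not proved Theorem 3 within the subclass where the confounder density is bounded below.

## Appendix: Conditions and Proofs

The class $\mathcal P$ is defined by the following conditions.

(C1) $\varepsilon$ is independent of $(W,C)$.

(C2) $\varepsilon$ has a density at most $Le^{-|t|}$, $P(|\varepsilon|\le1)\ge1/L$, and $P(\varepsilon>12)\ge1/L$.

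(C3) $E\,\mathrm{Var}(v^TX\mid U)\ge\|v\|^2/L$ whenever $\|v\|_0\le2s$.

(C4) Given $W$, the law of $C$ has a density at most $L$ on $(-\infty,12]$, and $P(C>12\mid W)\ge1/L$.

(C5) $\beta_0\in\mathcal B$ and $g_0\in\mathcal G$.

The number 12 is a convenient multiple of the bound $|\eta_0|\le2$. Follow-up may end at any later time. We use five standard facts.

(F1) Let a finite family $\mathcal F$ of uniformly bounded functions be evaluated on $\asymp n$ independent observations. Write $P_n\phi$ for the average and $P\phi$ for its mean. If the average variance of each $\phi$ is $\lesssim P\phi+\gamma$, then with probability at least $1-2/n$, for all $\phi\in\mathcal F$,
$$|P_n\phi-P\phi|\le(P\phi+\gamma)/2+O\{\log(n|\mathcal F|)/n\}.$$
This is Bernstein's inequality with a union bound.

(F2) The metric entropy of $H^\alpha(L)$ at supremum-norm radius $x$ is $O(x^{-1/\alpha})$ (van der Vaart and Wellner [1996], Theorem 2.7.1).

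(F3) Consider a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\kappa$, whose mean is $\succeq\mu\mathbf I$. The sum is $\succeq\mu\mathbf I/2$ with probability at least $1-ke^{-\mu/(8\kappa)}$ (Tropp [2012]).

(F4) A convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $x$ with probability at most $4e^{-x^2/16}$ (Talagrand [1996]).

(F5) A martingale $\mathcal M$ started at zero, with jumps at most $a$, satisfies $P(|\mathcal M_t|\ge x,\langle\mathcal M\rangle_t\le V)\le2\exp[-x^2/\{2(V+ax)\}]$ (van de Geer [1995], Lemma 2.1).

**Proof of Theorem 1.** Let $e_i^0=Y_i-\eta_0(W_i)$ and $\Delta_i=(\eta-\eta_0)(W_i)$. Given $W_1,W_2$, the mean of (2) is a convex function $\phi(z)$ of $z=\Delta_2-\Delta_1$, with
$$\phi'(z)=-P(\delta_1=1,\ e_2^0-e_1^0>z)+P(\delta_2=1,\ e_2^0-e_1^0<z).$$
By (C1), $\varepsilon_1$ and $\varepsilon_2$ are exchangeable given both censoring times, so $\phi'(0)=0$. By (C2), $|\phi'(z)|\le2L|z|$. For $z>0$, (C4) gives
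$$\phi'(z)\ge L^{-2}P(0<\varepsilon_2-\varepsilon_1<z,\ |\varepsilon_1|\le1,\ |\varepsilon_2|\le1)\ge\frac{L^{-4}}{2\lceil2/z\rceil}.$$
The last step cuts $[-1,1]$ into $\lceil2/z\rceil$ equal intervals and uses the Cauchy–Schwarz inequality. The case $z<0$ is symmetric. Thus $\phi(z)-\phi(0)\asymp z^2$ for bounded $z$. The excess loss is at most $|z|$ in absolute value, so (F1) applies with $\gamma=0$.

For part a, the candidates have an $n^{-1}$-net in supremum norm of log-size $O(M_n\log n+\log p)$. By Taylor's theorem, some candidate is within $O(M_n^{-\alpha})$ of $\eta_0$. Since $Ez^2=2\,\mathrm{Var}\{(\eta-\eta_0)(W)\}$, (F1) shows that the fitted predictor $\tilde\eta$ satisfies
$$\mathrm{Var}\{(\tilde\eta-\eta_0)(W)\}\lesssim(M_n\log n+\log p)/n+M_n^{-2\alpha}.\tag{A.1}$$
By (C3) the left side is at least $\|\tilde\beta-\beta_0\|^2/L$. The bound for $\tilde g$ follows by the triangle inequality.

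For part b, condition on all $U_i$. Within a pair, $|g_0(U_i)-g_0(U_k)|\lesssim(\log n/n)^{1/2}$. Hence (F1) bounds the average over pairs of the conditional mean of $z^2$, evaluated at $\check\beta$, by $O(\epsilon_n^2)$. With $v=\beta-\beta_0$, this mean is at least $\mathrm{Var}(v^TX_i\mid U_i)+\mathrm{Var}(v^TX_k\mid U_k)$. Only $o(n)$ subjects are unmatched. By Hoeffding's inequality, $n^{-1}\sum_i\mathrm{Cov}(X_i\mid U_i)$ is entrywise within $O(\epsilon_n)=o(1)$ of its mean. By (C3), the average is therefore $\gtrsim\|v\|^2$ for all $2s$-sparse $v$. □

If $\log p>M_n\log n$, Theorem 2 follows from (A.1). For its proof we may thus assume $\log p\le M_n\log n$, so that $\log(np)=o(n^{1/4})$.

Let $\lambda$ be the hazard of $\varepsilon$ on $(-\infty,12]$, set to zero beyond 12. Then $\lambda(t)\le L^2e^{-|t|}$. Put $\lambda_\rho=K_\rho*\lambda$, and let $\Lambda$ and $\Lambda_\rho$ be the primitives vanishing at $-\infty$. For a triple $(\beta,g,\mu)$, write $v=\beta-\beta_0$ and $\Delta_i=(\eta-\eta_0)(W_i)$, so that $|\Delta_i|\le4$. The first lemma describes what the search achieves.

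**Lemma 4.** *With probability tending to one, some admissible triple has $\|v\|_1\le1/n$, and every admissible triple satisfies*
$$\sum_{i\in I_2}\int_{-\infty}^7\{\lambda_\rho(t+\Delta_i)-\mu(t)\}^2dt\lesssim na_n^2,\qquad\max_{i,k\in D}|\Delta_i-\Delta_k|\lesssim n^{-1/4-2\zeta}.\tag{A.2}$$

*Proof.* We have $\log|\mathcal B_n|\lesssim\log(np)$, and $\log|\mathcal G_n|\lesssim n^{3/(4\alpha)}\le n^{1/2}$ by (F2). The functions $K_\rho*\nu$ have $L_2$ norm $O(1/n)$ outside $[-\log n,\log n]$. Cut this interval into pieces of length $\rho$. After rescaling a piece to unit length, derivatives of any fixed order $k$ are uniformly bounded. Applying (F2) with radius $n^{-1/3}$ and large $k$ gives
$$\log|\mathcal H_n|\lesssim n^{1/2+1/(3k)}\log n\lesssim n^{1/2+\zeta}.$$

Let $h_0(t)=\lambda_\rho\{t-\eta_0(W)\}I(t\le9)$ and $\|h\|^2=E\int h^2$. On $(-\infty,10]$, the function $H(t)=P(Y\ge t\mid W)$ is $2L$-Lipschitz and at least $L^{-2}$. Observed failures have conditional subdensity $H(t)\lambda(t-\eta_0)$ there. For $t\le9$, its convolution with $K_\rho$ is $\{H(t)+O(\rho)\}h_0(t)$. Hence
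$$E\{\Gamma(h)-\Gamma(h_0)\}=E\int H(h-h_0)^2+O(\rho).$$
The difference $\Gamma(h)-\Gamma(h_0)$ is bounded. Its second moment is $O(\|h-h_0\|^2)$, by Cauchy–Schwarz for the first term of (3), and by the bounded subdensity and Young's inequality for the second. By (F1), for all triples and some $c_2>0$,
$$c_2\|h-h_0\|^2-O(n^{-1/2+\zeta})\le\Gamma_n(h)-\Gamma_n(h_0)\le2\|h-h_0\|^2+O(n^{-1/2+\zeta}).$$

Since $\|\lambda_\rho'\|_{L_2}\lesssim1/\rho$, the triple nearest to $(\beta_0,g_0,\lambda_\rho)$ has $\|h-h_0\|\lesssim n^{-1/4}$. It therefore meets the first admissibility requirement. It meets the other two by Theorem 1a and Markov's inequality on $I_2$.

Conversely, every admissible triple has $\|h-h_0\|^2\lesssim a_n^2$. Apply (F1) on $I_2$ to $\int(h-h_0)^2$, and shift $t$ by $\eta(W_i)\in[-2,2]$. This gives the first bound in (A.2).

An admissible triple also has $\|v\|_1\lesssim r_n$, and $g-g_0$ has sample standard deviation $O(r_n)$ on $I_2$. Up to a constant, $g-g_0$ is thus uniformly within $O(M_n^{-\alpha})$ of some $\bar g\in\mathcal V$ with $\sum_{I_2}\bar g(U_i)^2\lesssim nr_n^2$. The first leverage bound in Step 2 gives, for $i\in D$,
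$$|\bar g(U_i)|\lesssim(M_n\log n)^{1/2}r_n\asymp n^{-1/4-3\zeta}\log^{3/2}n.$$
This proves the second bound. □

The next lemma replaces a Taylor expansion of the hazard. If the shifts $\Delta_i$ leave the smoothed hazard nearly unchanged, then the cumulative hazard is nearly affine along these shifts, however rough $\lambda$ is.

**Lemma 5.** *Suppose that (A.2) holds and $|D|\asymp n$. There are $i_0\in D$, a vector $\gamma$ with $\|\gamma\|_\infty\lesssim1$, and a smooth function $\ell$ such that, for $i\in D$,*
$$\Lambda(t+\Delta_i)=\Lambda(t+\Delta_{i_0})+\ell(t)(X_i^Tv+B_i^T\gamma)+R_i(t),\tag{A.3}$$
*where $0\le\ell(t)\lesssim e^{-|t|}$, $\int|\ell'|\lesssim\sqrt n$, $\int_{-6}^6\ell\ge1/L$, and*
$$\|R(t)\|_\infty\lesssim n^{-1/4-2\zeta}e^{-|t|},\qquad\int_{-\infty}^6\|R(t)\|\,dt\lesssim1.\tag{A.4}$$

*Proof.* Let $i_0$ give the smallest integral in (A.2) among $i\in D$. Put $\varphi(t)=\lambda_\rho(t+\Delta_{i_0})$ and $z_i=\Delta_i-\Delta_{i_0}$. Write $\|\cdot\|_{(a)}$ for the norm of $L_2(-\infty,a)$. The numbers $\omega_i=\|\varphi(\cdot+z_i)-\varphi\|_{(7)}$ satisfy $\sum_D\omega_i^2\lesssim na_n^2$.

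Define the commuting operators $A_zF(t)=\int_0^1F(t+zu)\,du$. For $|z|\le1$, Minkowski's inequality gives $\|A_zF-F\|_{(6)}\le|z|\,\|F'\|_{(7)}$. For $z_i\ne0$ we also have $\|(A_{z_i}\varphi)'\|_{(7)}=\omega_i/|z_i|$.

Let $k$ minimize $\omega_k/|z_k|$ over the nonzero $z_k$, and set $\ell=A_{z_k}\varphi$. If all $z_i$ vanish, set $\ell=\varphi$. For $z_i\ne0$,
$$A_{z_i}\varphi-\ell=(A_{z_i}\varphi-A_{z_k}A_{z_i}\varphi)+(A_{z_i}A_{z_k}\varphi-A_{z_k}\varphi).$$
Consequently
$$\|z_i(A_{z_i}\varphi-\ell)\|_{(6)}\le|z_k|\omega_i+z_i^2\,\omega_k/|z_k|\le(|z_k|+|z_i|)\,\omega_i.\tag{A.5}$$
The function $\ell$ is an average of shifts of $\lambda_\rho$, and hence of shifts $\lambda(\cdot+u)$ with $|u|\le5$. Its stated properties follow, since $\int_{-1}^1\lambda\ge P(|\varepsilon|\le1)$.

The components of $g-g_0$ are bounded and Lipschitz. So some $\gamma$ with bounded entries has $X_i^Tv+B_i^T\gamma=z_i+O(n^{-1/2})$ for all $i$. Define $R_i$ by (A.3). We have
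$$\Lambda_\rho(t+\Delta_i)-\Lambda_\rho(t+\Delta_{i_0})=z_iA_{z_i}\varphi(t),\qquad|\Lambda-\Lambda_\rho|(t)\lesssim\rho e^{-|t|}.$$
Therefore
$$R_i(t)=z_i(A_{z_i}\varphi-\ell)(t)+O(n^{-1/2}e^{-|t|}),$$
which gives the first bound in (A.4). In the second bound, the $O$-term contributes $O(1)$ and the range $t<-\log n$ contributes $o(1)$. By (A.5) and Cauchy–Schwarz, the rest is at most a constant times
$$(\log n)^{1/2}\,n^{-1/4-2\zeta}\,n^{1/2}a_n=n^{-\zeta}(\log n)^{1/2}=o(1).\qquad\square$$

We also need control of the design within risk sets.

**Lemma 6.** *We have $|D|=n/2-o(n)$. With probability tending to one, for all triples and all $t\le6$,*
$$\Sigma_{J(t)}\succeq\Sigma_D/(2L^2),\qquad v^T\mathbf X^TQ(t)\mathbf Xv\gtrsim n\|v\|^2.\tag{A.6}$$

*Proof.* The leverages for $\mathcal V$ sum to $O(M_n)$, so the first deletion removes $O(n/\log n)$ subjects. Each later deletion multiplies $\det\Sigma_J$ by less than $1-\kappa_n$. The range of $\log\det\Sigma_J$ has length $O(\sqrt n\log n)$, so there are $O(n/\log n)$ such deletions.

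The set $J_0=\{i\in D:Y_i\ge8\}$ is contained in every $J(t)$ with $t\le6$. Given the covariates, members of $D$ belong to $J_0$ independently, with probabilities at least $L^{-2}$. Apply (F3) to $\Sigma_D^{-1/2}\Sigma_{J_0}\Sigma_D^{-1/2}$, splitting the ridge term into deterministic pieces of norm at most $\kappa_n$. This gives the first bound.

For any vector $x$,
$$x^TQ(t)x=\min_\gamma\Big\{\sum_{i\in J(t)}(x_i-B_i^T\gamma)^2+n^{-10}\|\gamma\|^2\Big\}.\tag{A.7}$$
It thus suffices to bound from below the distance of $(v^TX_i)_{i\in J_0}$ from the column space of $(B_i^T)_{i\in J_0}$, which has dimension $O(\sqrt n)$.

Condition on the $U_i$ and the indicators $I(Y_i\ge8)$, which determine $J_0$. The $X_i$, $i\in J_0$, are then independent. Their laws have density at least $L^{-2}$ with respect to the law of $X$ given $U=U_i$. The mean squared distance is therefore at least
$$L^{-2}\sum_{i\in J_0}\mathrm{Var}(v^TX_i\mid U_i)-O(\sqrt n)\|v\|^2.$$
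Apply Hoeffding's inequality entrywise to $\sum_{I_2}I(Y_i\ge8)\mathrm{Cov}(X_i\mid U_i)$. With (C3) and $|I_2\setminus D|=o(n)$, it shows that the last display is $\gtrsim n\|v\|^2$ for all $2s$-sparse $v$, with probability tending to one.

The distance is a convex 1-Lipschitz function of variables bounded by $\sqrt{2s}\,\|v\|$. By (F4) it is $\gtrsim\sqrt n\|v\|$, except with probability exponentially small in $n$. A union bound over $\mathcal B_n$ completes the proof. □

**Proof of Theorem 2.** Condition on the data in $I_1$ and on all covariates, and assume the event of Lemma 4. The kept triples and the objects of Lemma 5 are then nonrandom. Fix a kept triple and a gene $j$. Let $x$ be column $j$ of $\mathbf X$, and put $Z(t)=Q(t)x$. This process is predictable, and $\|Z(t)\|\le\sqrt n$ because $0\preceq Q\preceq\mathbf I$.

We record three properties of $Q$.

(i) By (A.7), $Q(t)$ is nonincreasing in the positive semidefinite order, and $\|Q\mathbf B\gamma\|\le n^{-5}\|\gamma\|$.

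(ii) On the risk set $J$, $Q=(\mathbf I+n^{10}\mathbf B_J\mathbf B_J^T)^{-1}$. By the Schur complement formula, the exit of subject $k$ changes $Q$ by $-Q_{\cdot k}Q_{k\cdot}/Q_{kk}$.

(iii) Under the first bound in (A.6), $1-Q_{kk}\lesssim\kappa_n$ for $k\in J$. Row $k$ of $\mathbf I-Q$ has squared norm at most $1-Q_{kk}$. Hence $\|Qy\|_\infty\lesssim n^{1/4}(\log n)\|y\|_\infty$ for every $y$. In particular, by (A.4),
$$\|Z(t)\|_\infty\lesssim n^{1/4}\log n,\qquad\|Q(t)R(t)\|_\infty\lesssim e^{-|t|}.\tag{A.8}$$

In the martingales below we multiply the integrands by the predictable indicator of the first bound in (A.6). This changes nothing on the event of Lemma 6.

For $t\le6$, $N_i$ has intensity $I(e_i\ge t)\lambda(t+\Delta_i)$. The exit process $I(e_i\le t)$ has intensity at most $2L^2$, and there are almost surely no ties. Thus
$$nS_j(\beta)=\mathcal M_1+\int\psi(t)\sum_iZ_i(t)\lambda(t+\Delta_i)\,dt,$$
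where $\mathcal M_1$ is the terminal value of a martingale. Substitute the derivative of (A.3). The constant vector has the form $\mathbf B\gamma_0$ with $\|\gamma_0\|_\infty=1$. By (i), the terms in $\lambda(t+\Delta_{i_0})$ and $\ell'(t)B_i^T\gamma$ therefore contribute $O(1)$.

Integration by parts turns the term in $\ell'(t)X_i^Tv$ into $n(\mathbf Av)_j$, where
$$\mathbf A=\frac1n\int\ell(t)\,d\{-\psi(t)\mathbf X^TQ(t)\mathbf X\}.$$
By (i), the integrator is a positive semidefinite measure whose diagonal entries have total mass at most $n$. So the entries of $\mathbf A$ are $O(1)$. Keeping only the part due to $\psi'$ and using (A.6),
$$v^T\mathbf Av\ge\frac1{12n}\int_{-6}^6\ell(t)\,v^T\mathbf X^TQ(t)\mathbf Xv\,dt\gtrsim\|v\|^2.\tag{A.9}$$

For the remainder, integration by parts and (ii) give
$$\int\psi Z^TR'\,dt=-\int\psi'Z^TR\,dt+\sum_{k\in D}\int\psi\,\frac{Z_k(QR)_k}{Q_{kk}}\,dI(e_k\le t).$$
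The first term and the compensator of the second are $O(\int_{-\infty}^6\|Z\|\|R\|\,dt)=O(\sqrt n)$, by (A.4). Let $\mathcal M_2$ be the second term minus its compensator.

By (A.8), both martingales have jumps $O(n^{1/4}\log n)$ and predictable variation $O(\int\|Z\|^2e^{-|t|}dt)=O(n)$. Recall that $\log(np)=o(n^{1/4})$. By (F5) and a union bound over the $p|\mathcal B_n|\le(np)^{O(1)}$ choices, all these martingales are $O(n\epsilon_n)$ with probability tending to one. Hence, for all kept triples,
$$\|S(\beta)-\mathbf Av\|_\infty\lesssim\epsilon_n.\tag{A.10}$$

Some kept triple has $\|v\|_1\le1/n$, so $\|S(\hat\beta)\|_\infty\lesssim\epsilon_n$. For $v=\hat\beta-\beta_0$, (A.9) and (A.10) now give
$$\|v\|^2\lesssim\|v\|_1\|\mathbf Av\|_\infty\lesssim\|v\|\,\epsilon_n.\qquad\square$$

We turn to Theorem 3, and first check that the construction of Section 4 is valid. The logistic density satisfies $|f'|\le f$ and $|f''|\lesssim f$, and convolution preserves these bounds. Write $\bar F_*$ for the survival function of $f_*$. Integrating $|f_*'|\le f_*$ gives $f_*\le\bar F_*$. It follows that $0\le\lambda_*\le1$ and that $\lambda_*'/\lambda_*=f_*'/f_*+\lambda_*$ is bounded by 2. The functions $\lambda_*$, $\lambda_*'$ and $f_*'/f_*$ are uniformly Lipschitz, and $f_*(t)\lesssim e^{-|t|}$.

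For $x=1$ and $k\ge k_0$, (5) gives
$$\frac{P(\tau=k\mid y_2)}{G_{k-1}}=\pi(1-b\lambda_k)+b(\lambda_k-\lambda_{k-1})-y_2(-1)^k\frac b{\theta^2}\{q_{k-1}+(1-\pi)q_k\}.\tag{A.11}$$
For large $n$ this lies in $[0,2\pi]$, and for $x=0$ the ratio is $\pi$. So (5) defines a law, and $C$ has conditional density at most $40/\theta^2$. Moreover
$$P(C>12\mid x,y_2)\ge\tfrac12(1-\pi)^{(m+14)/r}\to\tfrac12e^{-10/\theta^2}.$$
Thus (C4) holds for large $L$, as does (C3).

Write $g=g(U)$, which is a multiple of $r$ in $[0,dmr]$. A move by $\pm r$ changes the sign of $w$. Hence, given $g$ and $y_1$, the variable $T'$ has density
$$f_*(t-g)\{1+y_1w(t)\}.\tag{A.12}$$

The next lemma uses the fact that Gaussian noise hides a coset of a fine lattice, an idea we take from Micciancio and Regev [2007].

**Lemma 7.** *With planted labels, and given $j^*$, the output is within $o(1)$ in total variation of a mixture of $n$-fold products of laws in $\mathcal P$ whose only nonzero coefficient is $\beta_{0j^*}=b$.*

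*Proof.* Consider the ideal experiment in which each $m_{jk}$ is conditioned on $(-1)^{m_{jk}}=\sigma_{jk}$. Condition also on the secret and the records. The output depends on $m_{jk}$ only through the values $rm_{jk}+\xi_j$ of the subjects with $k_j=k$.

With probability tending to one, every such group has at most $2n/M$ subjects. The mean of a nonempty group is sufficient, and is normal with variance $\varsigma^2\ge M/(2dn)$. Since $M^{2\alpha+1}\ge n$, we have $r^2m\le\varsigma^2$ for large $n$.

Let $\phi$ be the $N(0,\varsigma^2)$ density. The total variation distance between the laws of this mean for even and odd $m_{jk}$ is
$$2^{-m}\Big\|\sum_{l=0}^m(-1)^l\binom ml\phi(\cdot-lr)\Big\|_{L_1}\le2^{-m}r^m\|\phi^{(m)}\|_{L_1}\le2^{-m}(r/\varsigma)^m\sqrt{m!}\le2^{-m}.$$
Here we used that the $m$th Hermite polynomial has Gaussian second moment $m!$. So the real and ideal outputs are within $dM2^{-m}+o(1)=o(1)$.

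In the ideal experiment, condition on all $m_{jk}$. The subjects are then independent and identically distributed, and $y$ has conditional mean $\vartheta(-1)^{g/r}$ given $W$. By item 2 of the construction, $y_1$ and $y_2$ are independent given $W$, each with mean $\theta(-1)^{g/r}$. Hence $T$ and $C$ are independent given $W$.

Since $w(t+g)=(-1)^{g/r}w(t)$, (A.12) shows that $T'-g$ has density $f_*(t)\{1+\theta w(t)\}$, whatever the value of $W$. As $g$ is a multiple of $b$,
$$T=bx+g(U)+\varepsilon,\qquad\varepsilon=b\lfloor(T'-g)/b\rfloor-b+bV/2.$$
This error satisfies (C1). It satisfies (C2) for large $L$, because it is obtained by rounding at scale $b$ from a density between $f_*/2$ and $2f_*$. □

**Lemma 8.** *With random labels, and given $j^*$ and the $m_{jk}$, the output is within $o(1)$ in total variation of the $n$-fold product of a law in $\mathcal P$ that has $\beta_0=0$ and does not depend on $j^*$.*

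*Proof.* Put $T''=T'-b(1-x)$. Then $\delta=I(T''<r\tau)$, and $Y$ is a randomized function of $\min(T'',r\tau)$ and $\delta$.

In the reference law, let $T''$ have conditional density $f_*(t+b-g)$, and let $\tau$ be independent of everything else, with $P(\tau>k)=G_k$. After the same rounding, this law lies in $\mathcal P$, has $\beta_0=0$ and does not involve $j^*$. It suffices to compare the conditional laws of $\{\min(T'',r\tau),\delta\}$ given $W$.

With random labels, $Ey_1=Ey_2=0$ and $Ey_1y_2=\theta^2$. For $x=0$ the two laws coincide. Let $x=1$.

*Failures.* For $t\in[kr,(k+1)r)$ and $k\ge k_0$, (5) and (A.12) give the subdensity
$$f_*(t-g)G_k\{1+b(q_k-\lambda_k)\}=f_*(t+b-g)G_k\{1+O(mr^2)\},$$
because $q_k-\lambda_k=(f_*'/f_*)(kr)$. Failures before $k_0r$ have probability $O(e^{-m})$ under both laws.

*Censored observations.* By (A.12),
$$P(T'\ge kr\mid y_1)=\bar F_*(kr-g)+y_1(-1)^kI_k,$$
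where $I_k=\sum_{l\ge0}(-1)^lF_l$ and $F_l=\int_{(k+l)r}^{(k+l+1)r}f_*(t-g)\,dt$. Since $|f_*''|\lesssim f_*$,
$$I_k=\frac{F_0}2+\frac12\sum_{l\text{ even}}(F_l-2F_{l+1}+F_{l+2})=\bar F_*(kr-g)\{r\lambda_k/2+O(mr^2)\}.$$
Multiply by (A.11) and average over the labels. The probability of censoring at $kr$ equals
$$G_{k-1}\bar F_*(kr-g)\Big[\pi(1-b\lambda_k)+b(\lambda_k-\lambda_{k-1})-\frac{br\lambda_k}2\{q_{k-1}+(1-\pi)q_k\}+O(bmr^2)\Big].$$
For $k>k_0$ we have $\lambda_k-\lambda_{k-1}=rq_k\lambda_k+O(r^2)$ and $q_{k-1}+(1-\pi)q_k=2q_k+O(r)$. The two middle terms then cancel up to $O(br^2)$. For $k=k_0$ both are $O(be^{-m})$. The reference probability is
$$G_{k-1}\,\pi\,\bar F_*(kr+b-g)=G_{k-1}\bar F_*(kr-g)\,\pi\{1-b\lambda_k+O(bmr)\}.$$
As $\pi\asymp b$, the ratio of the two probabilities is $1+O(mr^2+e^{-m})$.

The squared Hellinger distance for one subject is therefore $O(m^2r^4+e^{-m})$. This is $o(1/n)$, because $m\ge\log_2n$ and $m^2r^4\le n^{-4\alpha/(2\alpha+1)}$. Subadditivity over independent subjects completes the proof. □

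**Proof of Theorem 3.** The construction runs in polynomial time. Generating its continuous variables to sufficiently many digits reproduces all digits read by a given algorithm, up to $o(1)$ in total variation. By $(\mathrm X_d)$, any event computable in polynomial time from the output and $j^*$ has the same probability, up to $o(1)$, under planted and random labels.

For part a, take the event $\|\bar\beta\|\ge b/2$. Under the laws of Lemma 8 it implies an error of at least $b/2$. Under the laws of Lemma 7 its complement does. The two average error probabilities thus sum to at least $1-o(1)$. Some law in one of the two mixtures has error probability at least $1/2-o(1)$.

For part b, take the event that the rule keeps gene $j^*$. Under the reference laws of Lemma 8 the data are independent of the uniform index $j^*$. So the event has probability at most $k_n/p+o(1)$ with random labels, and hence with planted labels. By Lemma 7, the same bound holds for at least one law in $\mathcal P$ with a single active gene of coefficient $b_n$. □
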